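# An inverse-square limit on position estimation by fixed-axis signal injection in mirror-symmetric Permanent-Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low speed, the rotor angle of a Permanent-Magnet Synchronous Motor can be read from the current ripple caused by a voltage pulsating along a fixed axis of the controller frame. Without magnetic saturation the angle is found at best modulo 180°. This paper determines how well saturation can lift this ambiguity. We consider all $C^2$ magnetic energies that are symmetric about the direct axis and have incremental inductances between two given bounds. Suppose the first-order ripple determines the angle at every mean current of amplitude in $[r_0,r_1]$, whatever its direction. We show that its worst-case sensitivity to the angle is then $\mathcal O((r_0/r_1)^2)$ for large $r_1/r_0$. Explicit energy functions attain this order, and for polarity detection we obtain an integral inequality with the optimal constant. Without the symmetry, a bound $\mathcal O(r_0/r_1)$ remains. By contrast, for a suitable energy function, injecting at right angles to the mean current gives uniqueness with a sensitivity independent of the range.

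## I. Introduction

A Permanent-Magnet Synchronous Motor (PMSM) driven without a position sensor loses first-order observability at standstill. The usual remedy is to add a high-frequency voltage and to read the rotor angle from the resulting current ripple [1]. Jebai, Malrait, Martin and Rouchon [2], [3] computed this ripple for an arbitrary magnetic energy function. They estimate the angle by a least-squares fit over a full electrical turn, using a voltage that pulsates along a fixed axis of the controller frame. They remark that the fit has two solutions for an unsaturated salient motor, but generically only one for a saturated motor, apart from particular currents.

It is natural to ask whether a better saturation law could remove these particular currents from the operating range. The averaging analysis has since been extended to general systems and to the excitation provided by the inverter [4], [5]. Saturation is routinely used to detect the magnet polarity [6]. The loss of saliency or of convergence under load has been studied for given machines, together with remedies that move the operating point or the injection angle [7]–[11]. To our knowledge, none of these works bounds what can be achieved over all energy functions.

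This paper makes two contributions. The first is a limit valid for every mirror-symmetric energy function with incremental inductances in a given interval. If the first-order response to fixed-axis injection determines the angle on a whole annulus of currents, its worst-case sensitivity is at most of the order of the inverse square of the ratio of the radii. The second is a family of energy functions showing that this order is exact, as is the constant in a companion inequality for polarity detection.

The proofs view uniqueness as the absence of rank-one connections in a curve of matrices, a condition whose link with ellipticity is known from the calculus of variations [12]. The closest mathematical result we know is due to Fontenele and Xavier [13]: an isolated umbilic surrounded by negative curvature has non-positive index. Theorem 3 below combines a quantitative analogue of this fact with Hopf's theorem on the turning of tangents and chords [14]. The inverse-square bounds rest on different arguments.

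Section II sets up the problem in terms of the co-energy, section III proves the limits, and section IV gives the examples.

## II. An energy-based description of the response to injection

### A. Notations

$M_\mu$ is the rotation of angle $\mu$, and
$$e_\varphi:=M_\varphi(1,0)^T,\qquad e_\varphi^\perp:=M_\varphi(0,1)^T.$$
A point of the plane is written $x=(x_1,x_2)^T=re_\varphi$. For a matrix $A$, $\|A\|$ is the largest singular value and $\sigma(A)$ the smallest.

### B. Energy-based model

As in [2], current and flux linkage in the rotor frame are related by $i_{dq}=\nabla\mathcal H(\phi_{dq})$. We take $\mathcal H$ of class $C^2$ with $\nabla\mathcal H(0)=0$. Given $0<L_-<L_+$, we call $\mathcal H$ *admissible* if
$$L_+^{-1}I\le D^2\mathcal H\le L_-^{-1}I,\tag{1}$$
$$\mathcal H(\phi_d,-\phi_q)=\mathcal H(\phi_d,\phi_q).\tag{2}$$
Condition (1) bounds the incremental inductances, and (2) is the mirror symmetry assumed in [2]. We set
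$$\Delta:=\tfrac12(L_+-L_-).$$

The co-energy $W$ is the Legendre transform of $\mathcal H$. It is a $C^2$ function of the current $x=i_{dq}$, with $\nabla W(0)=0$ and $L_-I\le D^2W\le L_+I$. Under (2) it is even in $x_2$. The proofs in section III use $W$ only on the disc of currents under consideration.

### C. Ambiguity and margin

Let $\mu$ be the rotor angle relative to the controller frame. Add to the control the voltage $\widetilde u\,e_0f(\Omega t)$, where $f$ is periodic with zero mean. For a smooth model, the averaging analysis of [2] gives the current in this frame as
$$i=\overline i+\frac{\widetilde u}{\Omega}\,y(\mu,\overline i)F(\Omega t)+\mathcal O(\Omega^{-2}).\tag{3}$$
Here $\overline i$ is the mean current, $F$ is the zero-mean primitive of $f$, and
$$y(\mu,\overline i):=\mathcal S(\mu,\overline i)e_0,\qquad \mathcal S(\mu,\overline i):=M_\mu\bigl[D^2W(M_\mu^T\overline i)\bigr]^{-1}M_\mu^T.$$
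The estimator of [2] recovers $\mu$ from $\overline i$ and $y$. Our results concern these data. They do not cover information carried by the $\mathcal O(\Omega^{-2})$ terms, by rotor motion, or by earlier operating points.

For $r>0$ and $0<\alpha\le\pi$, define the *gap*
$$d_\alpha(r):=\min_{\|\overline i\|=r,\ \mu}\ \|y(\mu+\alpha,\overline i)-y(\mu,\overline i)\|.$$
It is continuous in $(\alpha,r)$. The amplitude $r$ is *regular* if $d_\alpha(r)>0$ for all $\alpha$, that is, if $y$ determines $\mu$ modulo $2\pi$ at every current of amplitude $r$. Otherwise $r$ is *ambiguous*. One bad current direction suffices to make $r$ ambiguous, so ambiguous amplitudes are compatible with the generic uniqueness noted in [2].

The *margin* on a range $[r_0,r_1]$ is
$$\kappa:=\inf_{r_0\le r\le r_1,\ 0<\alpha\le\pi}\ \frac{d_\alpha(r)}{2\sin(\alpha/2)}.$$
If $\kappa>0$ and $y$ is measured with error at most $\delta$, the least-squares estimate satisfies $|\sin\frac{\widehat\mu-\mu}{2}|\le\delta/\kappa$. Conversely, if $\delta\ge d_\alpha(r)/2$, two positions $\alpha$ apart can produce the same data, so no estimator based on $(\overline i,y)$ can guarantee an error below $\alpha/2$.

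### D. Inductances in polar coordinates

Let
$$\Lambda(r,\varphi):=M_\varphi^TD^2W(re_\varphi)M_\varphi$$
be the inductance matrix in the frame aligned with the current. Then
$$\mathcal S(\beta-\varphi,re_\beta)=M_\beta\Lambda(r,\varphi)^{-1}M_\beta^T.\tag{4}$$
As $\beta$ varies, $M_\beta^Te_0$ runs through all unit vectors. Hence
$$d_\alpha(r)=\min_\varphi\ \sigma\bigl(\Lambda(r,\varphi+\alpha)^{-1}-\Lambda(r,\varphi)^{-1}\bigr).\tag{5}$$
For two inductance matrices, $\Lambda-\Lambda'=\Lambda(\Lambda'^{-1}-\Lambda^{-1})\Lambda'$, so
$$L_-^2\,\sigma(\Lambda^{-1}-\Lambda'^{-1})\le\sigma(\Lambda-\Lambda')\le\|\Lambda\|\,\|\Lambda'\|\,\sigma(\Lambda^{-1}-\Lambda'^{-1}).\tag{6}$$
In particular, $r$ is regular exactly when $\Lambda(r,\varphi)-\Lambda(r,\varphi')$ is invertible for all $\varphi\ne\varphi'$ modulo $2\pi$.

### E. Energy difference between two rotor positions

Fix $0<\alpha\le\pi$ and define
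$$U(x):=\tfrac12\bigl[W(M_{\alpha/2}x)-W(M_{-\alpha/2}x)\bigr],$$
$$A:=D^2U,\qquad X:=\partial_1U,\qquad E:=x\cdot\nabla U-U.$$
Physically, $2E$ is the difference between the energies stored at two rotor positions for the same stator current. We have
$$\nabla E=Ax,\qquad\nabla X=Ae_0,\tag{7}$$
and, at $x=re_\varphi$,
$$\begin{pmatrix}a&b\\ b&c\end{pmatrix}:=M_\varphi^TAM_\varphi=\tfrac12\bigl[\Lambda(r,\varphi+\tfrac\alpha2)-\Lambda(r,\varphi-\tfrac\alpha2)\bigr].\tag{8}$$
Finally, set $m(r):=\frac12L_-^2d_\alpha(r)$.

**Lemma 1.** *Assume (1).*

*(i) On the circle $\|x\|=r$ we have $m(r)\le\sigma(A)\le\|A\|\le\Delta$ and $|E|\le\frac12\Delta\min(1,\alpha)r^2$.*

*(ii) If $r$ is regular, then $\det A<0$ on this circle.*

*(iii) Assume also (2). Then $X=E=0$ on the axis $x_2=0$. For regular $r$ there is a sign $s=\pm1$, constant on any interval of regular amplitudes, such that*
$$s\Lambda_{12}(r,\varphi)>0\quad\text{and}\quad sE(re_\varphi)>0\qquad(0<\varphi<\pi),$$
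$$s\,\partial_2X(re_0)>0>s\,\partial_2X(re_\pi).$$

*Proof.* (i) The lower bound follows from (5), (6) and (8). The inequality $\|\Lambda-\frac12(L_++L_-)I\|\le\Delta$ gives $\|A\|\le\Delta$ and $|\Lambda_{12}|\le\Delta$. Since $E(0)=0$, (7) yields $|E|\le\frac12\Delta r^2$. Moreover, $E_W:=x\cdot\nabla W-W$ satisfies $\partial_\varphi E_W=r^2\Lambda_{12}$, and
$$E(re_\varphi)=\tfrac12\bigl[E_W(re_{\varphi+\alpha/2})-E_W(re_{\varphi-\alpha/2})\bigr].\tag{9}$$
Hence also $|E|\le\frac12\Delta\alpha r^2$.

(ii) The symmetric matrix (8) is invertible for all $\varphi$, so its signature is constant. It has zero mean in $\varphi$, so it is not definite.

(iii) By (2), $U$ is odd in $x_2$, which gives the first claim. The diagonal entries of $\Lambda$ are even in $\varphi$, and $\Lambda_{12}$ is odd. Invertibility of $\Lambda(r,\varphi)-\Lambda(r,-\varphi)$ therefore means that $\Lambda_{12}\ne0$ for $0<\varphi<\pi$. Let $s$ be its sign.

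Then $sE_W(re_\psi)$ is a strictly decreasing function of $\cos\psi$. For $0<\varphi<\pi$,
$$\cos(\varphi-\tfrac\alpha2)-\cos(\varphi+\tfrac\alpha2)=2\sin\varphi\sin\tfrac\alpha2>0,$$
so (9) gives $sE>0$. Finally, (8) gives $\partial_2X(re_0)=\Lambda_{12}(r,\frac\alpha2)$ and $\partial_2X(re_\pi)=-\Lambda_{12}(r,\pi-\frac\alpha2)$. ∎

## III. Limits of position estimation by fixed-axis injection

### A. The inverse-square law

**Theorem 1.** *Let $\mathcal H$ be admissible, $0<r_0<r_1$ and $\rho:=r_1/r_0$. If every amplitude in $[r_0,r_1]$ is regular, then for every $0<\alpha\le\pi$,*
$$\min_{r_0\le r\le r_1}d_\alpha(r)\le\frac{4\Delta\min(1,\alpha)}{L_-^2(\rho^2-1)}.\tag{10}$$
*If moreover $\mathcal H$ is $C^3$, then*
$$\min_{r_0\le\|\overline i\|\le r_1,\ \mu}\|\partial_\mu y(\mu,\overline i)\|\le\frac{4\Delta}{L_-^2(\rho^2-1)}.\tag{11}$$

Global uniqueness is thus paid for in local sensitivity:

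- The unsaturated motor with $L_d=L_-$ and $L_q=L_+$ has $\|\partial_\mu y\|=2\Delta/(L_-L_+)$ everywhere, but all its amplitudes are ambiguous.
- An admissible motor that is regular on a wide range keeps, at its worst operating point, at most a fraction of order $\rho^{-2}$ of this value, for fixed $L_\pm$.

The proof finds a point in the middle of the annulus where $E$ is small, then shows that $E$ cannot be small there unless $m$ is.

*Proof.* Replacing $U$ by $-U$ if necessary, assume $s=1$. Let $m_0>0$ be the minimum of $m$ on $[r_0,r_1]$, and consider
$$N:=\{x:\ r_0\le\|x\|\le r_1,\ x_2>0,\ X(x)=0\}.$$
By Lemma 1(iii), within the annulus $X$ is positive just above the positive half-axis and negative just above the negative half-axis. So $N$ is compact. Since $\nabla X=Ae_0\ne0$, the set $\{X=0\}$ is a $C^1$ curve near $N$.

By Sard's theorem for $C^1$ functions of one variable, almost every circle centred at the origin is transverse to this curve. It suffices to prove (10) on slightly smaller intervals and pass to the limit. We may therefore assume that both boundary circles are transverse. Then $N$ is a compact one-dimensional manifold whose boundary lies on these circles. Put
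$$E_0:=\tfrac12\Delta\min(1,\alpha)r_0^2.$$

*Step 1: an arc on which $E\le E_0$.* Orient $N$ by the vector field
$$\xi:=A^{-1}(0,1)^T=\frac{M_{\pi/2}\nabla X}{\det A}.$$
By (7) and Lemma 1(ii),
$$\nabla E\cdot\xi=x_2>0,\qquad x\cdot\xi=\frac{\partial_\varphi X}{|\det A|}.$$
Thus $\xi$ points towards smaller radii exactly where $X$ passes from positive to negative as $\varphi$ increases.

On the outer half-circle, $X$ starts positive and ends negative. Hence more arcs of $N$ start on this circle than end on it, and some arc runs from the outer circle to the inner one. Along this arc $E$ increases, and its final value is at most $E_0$ by Lemma 1(i). The arc therefore contains a point $x^*$ with
$$\|x^*\|^2=\tfrac12(r_0^2+r_1^2),\qquad X(x^*)=0,\qquad E(x^*)\le E_0.$$

*Step 2: descent from $x^*$.* By Peano's theorem, the equation $\dot x=-A(x)^{-1}x$ has a maximal solution from $x^*$ in the open upper half-annulus. Along it,
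$$\dot E=-\|x\|^2,\qquad\dot X=-x_1,\qquad\|\dot x\|\le\|x\|/m_0.$$
Since $E$ stays positive, the solution reaches the boundary in finite time.

Write $z:=x_1+jx_2\in\mathbb C$. Then
$$\Bigl|\frac{d(z^2)}{dt}\Bigr|\le\frac{2\|x\|^2}{m_0}=-\frac{2\dot E}{m_0},$$
so the path followed by $z^2$ has length at most $2E_0/m_0$.

This length is also at least $\frac12(r_1^2-r_0^2)$. That is clear if the solution ends on one of the circles. Otherwise it ends on the axis $x_2=0$. Then $X$ vanishes at both ends, so $x_1=0$ at some intermediate time. The path of $z^2$ thus goes through a negative number $-p$ and ends at a positive number $q$. Its length is at least
$$(\|x^*\|^2-p)+(p+q)>\tfrac12(r_1^2-r_0^2).$$

We conclude that $m_0(r_1^2-r_0^2)\le4E_0$, which is (10). When $\mathcal H$ is $C^3$, the difference quotients of $y$ converge uniformly on compact sets. Dividing (10) by $\alpha$ and letting $\alpha\to0$ gives (11). ∎

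### B. Polarity detection

The gap $d_\pi$ measures how well the magnet polarity is seen. It obeys two integral inequalities, the second of which tolerates ambiguous amplitudes anywhere in the range.

**Theorem 2.** *Let $\mathcal H$ be admissible.*

*(a) If every amplitude in $]r_0,r_1[$ is regular, where $0\le r_0<r_1\le\infty$, then*
$$\int_{r_0}^{r_1}d_\pi(r)\,r\,dr\le\frac{\Delta}{L_-^2}\,r_0^2.\tag{12}$$

*(b) Let $0<r_1<\infty$, and let $\mathcal R$ and $\mathcal A$ be the sets of regular and ambiguous amplitudes in $]0,r_1[$. Then, with $|\mathcal A|$ the Lebesgue measure of $\mathcal A$,*
$$\int_{\mathcal R}d_\pi(r)\,dr\le\frac{4\Delta}{L_-^2}\,|\mathcal A|.\tag{13}$$

In words:

- The total polarity signal over a regular annulus is bounded by a multiple of the area of the hole, however wide the annulus.
- The ambiguous amplitudes have positive measure in every interval $]0,r_1[$, because $d_\pi>0$ on $\mathcal R$.

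Both parts come from one observation: it is always possible to move towards smaller currents while increasing $E$ and $X$ together.

*Proof.* Take $\alpha=\pi$. Now $U$ is also even in $x_1$, so $X$ vanishes on both axes. Let $Q$ be the open first quadrant.

*An inward direction.* Let $x=re_\varphi\in Q$ with $r$ regular, and choose the sign of $U$ so that $s=1$. By (8) and Lemma 1(iii),
$$b=\tfrac12\bigl[\,|\Lambda_{12}(r,\tfrac\pi2+\varphi)|+|\Lambda_{12}(r,\tfrac\pi2-\varphi)|\,\bigr]>0.$$
For $0\le\zeta\le m(r)$, put
$$\xi_\zeta:=-e_\varphi+\frac{a+\zeta}{b}\,e_\varphi^\perp.$$
Then
$$A\xi_\zeta=\zeta e_\varphi-\nu e_\varphi^\perp,\qquad\nu:=\frac{b^2-ac-c\zeta}{b}.$$
By Lemma 1, $b^2-ac=\sigma(A)\|A\|\ge m\|A\|$. Since $b$ and $|c|$ are at most $\|A\|$, we get $\nu\ge m-\zeta$. In the direction $\xi_\zeta$, the derivative of $\|x\|$ is $-1$, while
$$\nabla E\cdot\xi_\zeta=r\zeta,\qquad\nabla X\cdot\xi_\zeta\ge\zeta\cos\varphi+(m-\zeta)\sin\varphi.\tag{14}$$

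*Proof of (a).* By monotone convergence we may assume that $0<r_0<r_1<\infty$ and that the closed interval is regular. Take $s=1$. By Lemma 1(iii), there is $x^*\in Q$ with $\|x^*\|=r_1$, $X(x^*)>0$ and $E(x^*)>0$. The set
$$K:=\{x\in\overline Q:\ r_0\le\|x\|\le r_1,\ X(x)\ge X(x^*)\}$$
is compact and contained in $Q$. For $0<\lambda<1$, maximize over $K$ the function
$$J(x):=E(x)+\lambda\int_{r_0}^{\|x\|}m(t)\,t\,dt.$$
At a point of $K$ with $\|x\|>r_0$, take $\zeta=m$. By (14), a small step along $\xi_\zeta$ stays in $K$ and increases $J$, at the rate $(1-\lambda)rm>0$. The maximum is therefore on the inner circle, and
$$\lambda\int_{r_0}^{r_1}m(t)\,t\,dt\le J(x^*)\le\tfrac12\Delta r_0^2.$$
Letting $\lambda\to1$ gives (12).

*Proof of (b).* The set $\mathcal A$ is a countable union of compact sets, hence measurable. Define
$$P(r):=\max_{\tau=\pm1,\ 0\le\varphi\le\pi/2}\ \min\Bigl(\tau X(re_\varphi),\ \frac{\tau E(re_\varphi)}{r}\Bigr).$$
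Taking $\varphi=0$ shows that $P\ge0$. By (7) and Lemma 1(i), $P$ is Lipschitz and $P(0^+)=0$.

Let $r$ be a point of differentiability of $P$, and let $(\tau,\varphi)$ attain the maximum, so that $\tau E\ge0$ there. In the direction $-e_\varphi$, both $\tau X$ and $\tau E/\|x\|$ have derivative at least $-\Delta$. Hence $P'(r)\le\Delta$.

If $r$ is regular, Lemma 1(iii) gives $P(r)>0$. The maximum is then attained in $Q$, with $\tau=s$. Apply (14) to $sU$ with $\zeta=m/2$. Both $sX$ and $sE/\|x\|$ have derivative at least $m/2$ along $\xi_\zeta$, so $P'(r)\le-m(r)/2$.

Integrating,
$$0\le P(r_1)\le\Delta|\mathcal A|-\tfrac12\int_{\mathcal R}m(r)\,dr,$$
which is (13). ∎

### C. Rotors without mirror symmetry

An asymmetric rotor cannot keep the gap bounded below on arbitrarily wide regular ranges either, although the bound we obtain is weaker.

**Theorem 3.** *Assume (1) but not necessarily (2). If every amplitude in $[r_0,r_1]$ is regular, where $0<r_0<r_1$, then for every $0<\alpha\le\pi$,*
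$$\int_{r_0}^{r_1}d_\alpha(r)\,dr\le\frac{4\Delta}{L_-^2}\,r_0.$$

The proof computes one winding number in two ways.

*Proof.* For regular $r$, the map $\gamma(\varphi):=\Lambda(r,\varphi)(0,1)^T$ is a Jordan curve. Its chord $\gamma(\varphi+\frac\alpha2)-\gamma(\varphi-\frac\alpha2)$ has winding number $\pm1$, because a Jordan curve is isotopic to a circle. By (8), $Ae_\varphi^\perp$ then has winding number $0$ or $2$ along the circle $\|x\|=r$.

Now take any positively oriented $C^1$ Jordan curve in the annulus that surrounds the hole. Its tangent $T$ has winding number $1$ [14], so the curve with its tangent is homotopic to the circle with $e_\varphi^\perp$. Hence $AT$ also has winding number $0$ or $2$.

Suppose the theorem is false. Then there are $\ell>\Delta r_0$ and $r_2<r_1$ with $\int_{r_0}^{r_2}m>2\ell$. Since $\|\nabla U(x)\|\le\Delta\|x\|$, the disc $\|x\|\le r_0$ lies in a connected component $C$ of $\{\|\nabla U\|<\ell\}$.

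We claim that $C$ lies in the disc $\|x\|<r_2$. Otherwise some rectifiable path joins the two circles within the compact set
$$\{r_0\le\|x\|\le r_2,\ \|\nabla U\|\le\ell\}.$$
By Ascoli's theorem, we can choose such a path whose image under $\nabla U$ is shortest. It meets the circles only at its ends. Since $\nabla U$ is a local diffeomorphism and the disc of radius $\ell$ is convex, the image is locally straight. It is thus a segment, of length at most $2\ell$. But by Lemma 1(i) its length is at least $\int_{r_0}^{r_2}m>2\ell$. This proves the claim.

The gradient of $\|\nabla U\|^2$ is $2A\nabla U$, which does not vanish on $\partial C$. The outer boundary of $C$ is therefore a $C^1$ Jordan curve in the annulus, surrounding the hole. The map $\nabla U$ sends it to the circle of radius $\ell$, sends $C$ inside this circle, and reverses orientation by Lemma 1(ii). The image of the positively oriented boundary thus runs clockwise. So $AT$ has negative winding number, a contradiction. ∎

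## IV. Examples

### A. Energy functions that reach the limits

**Theorem 4.** *Let $0<L_-<L_+$, $r_0>0$ and $0<\varepsilon<1$. Each of the following properties holds for some admissible $\mathcal H$ of class $C^\infty$.*

*(a) For a given $\rho>1$, the margin on $[r_0,\rho r_0]$ is at least $\dfrac{(1-\varepsilon)\Delta}{L_+^2(3\rho^2-1)}$.*

*(b) Every amplitude $r\ge r_0$ is regular, and $\displaystyle\int_{r_0}^\infty d_\pi(r)\,r\,dr\ge(1-\varepsilon)\frac{\Delta}{L_-^2}r_0^2$.*

*(c) With the injection perpendicular to the mean current, for all $r\ge r_0$, all $\beta,\mu$ and all $0<\alpha\le\pi$,*
$$\bigl\|\bigl(\mathcal S(\mu+\alpha,re_\beta)-\mathcal S(\mu,re_\beta)\bigr)e_\beta^\perp\bigr\|\ge\frac{\Delta}{10L_+^2}\,2\sin\frac\alpha2.$$

Since $d_\pi\ge2\kappa$, part (a) and (12) locate the supremum $\kappa^*$ of the margin over all admissible energies:
$$\boxed{\ \frac{\Delta}{L_+^2(3\rho^2-1)}\ \le\ \kappa^*\ \le\ \frac{\Delta}{L_-^2(\rho^2-1)}\ }$$
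For $\rho\ge2$, part (a) also shows that (10) and (11) are sharp up to a factor depending only on $L_+/L_-$. Part (b) shows that the constant in (12) is optimal. Part (c) shows that the loss of order $\rho^2$ comes from the fixed injection axis.

The three examples add a first angular harmonic to an isotropic co-energy.

*Proof.* Let $g$ be a smooth function on $[0,\infty[$ that vanishes near $0$, and set $h:=g/r^2$ and $k:=g'/r$. Let $w$ be smooth, positive and non-increasing, with $w=\Delta$ on $[0,r_0]$. Its mean $\overline w(r):=\frac1r\int_0^rw$ is non-increasing and satisfies $w\le\overline w\le\Delta$. Define
$$W(x):=W_0(\|x\|)+x_1\int_0^{\|x\|}h(t)\,dt,$$
where $W_0''=L_-+w$ and $W_0(0)=W_0'(0)=0$. This function is smooth and even in $x_2$. Differentiating in polar coordinates gives
$$\Lambda=\begin{pmatrix}L_-+w&0\\0&L_-+\overline w\end{pmatrix}+B(\varphi),\qquad B(\varphi):=\begin{pmatrix}k\cos\varphi&-h\sin\varphi\\-h\sin\varphi&h\cos\varphi\end{pmatrix}.$$

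*Admissibility.* Suppose that
$$|k|\le w,\qquad2|h|\le w.\tag{15}$$
The entries of $B/w$ are then bounded in absolute value by those of
$$B_0:=\begin{pmatrix}|\cos\varphi|&\frac12|\sin\varphi|\\ \frac12|\sin\varphi|&\frac12|\cos\varphi|\end{pmatrix}.$$
The matrix $I-B_0$ has non-negative diagonal and determinant $\frac34(1-|\cos\varphi|)^2$. So the largest eigenvalue of $B_0$, which is its norm, is at most $1$. Hence $\|B\|\le w$ and
$$L_-I\le\Lambda\le(L_-+2\overline w)I\le L_+I.$$
The Legendre transform of $W$ is therefore smooth and admissible.

It suffices to specify $g$ for $r\ge r_0$, with $|g(r_0)|<\frac12\Delta r_0^2$ and $|k(r_0)|<\Delta$. Indeed, $k$ can then be extended smoothly to $[0,r_0]$ so that it vanishes near $0$, $|k|\le\Delta$, and $\int_0^{r_0}k(t)\,t\,dt=g(r_0)$. Notice also that $|k|\le\Delta$ on $[0,r]$ implies $2|h(r)|\le\Delta$.

*A lower bound on the gap.* We have
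$$\Lambda(r,\varphi+\alpha)-\Lambda(r,\varphi)=2\sin\tfrac\alpha2\;B\bigl(\varphi+\tfrac{\alpha+\pi}2\bigr).\tag{16}$$
Suppose $0<-k\le h$ at the radius $r$. Then $|\operatorname{tr}B|\le h-|k|$ and $\det B\le-h|k|$. The characteristic polynomial of $B$ is thus non-positive at $\pm|k|$, so $\sigma(B)\ge|k|$. By (5) and (6),
$$d_\alpha(r)\ge\frac{2\sin(\alpha/2)\,|k(r)|}{(L_-+2\overline w(r))^2}.\tag{17}$$

*(a)* Take $w\equiv\Delta$ and, for $r\ge r_0$,
$$g(r):=\frac{k_0}{2}(3\rho^2r_0^2-r^2),\qquad k_0:=\frac{(1-\varepsilon)\Delta}{3\rho^2-1}.$$
Then $g(r_0)=\frac12(1-\varepsilon)\Delta r_0^2$ and $k=-k_0$, so (15) holds. Moreover $h\ge k_0$ on $[r_0,\rho r_0]$, and (17) gives the result.

*(b)* Choose $w$ tending to $0$ at infinity, with $w(r)\ge\Delta r_0^2/r^2$ for $r\ge r_0$. For $0<\eta<1$ and $r\ge r_0$, take
$$g(r):=\tfrac12(1-\eta)\Delta r_0^2\,(r_0/r)^\eta.$$
Then $k=-\eta h$ and (15) holds. By (17), all amplitudes $r\ge r_0$ are regular. Since $|k|r=-g'$, for every $r_2\ge r_0$ we have
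$$\int_{r_0}^\infty d_\pi(r)\,r\,dr\ge\frac{2g(r_2)}{(L_-+2\overline w(r_2))^2}.$$
As $\overline w$ tends to $0$, it suffices to take first $r_2$ large and then $\eta$ small.

*(c)* Take $w\equiv\Delta$ and $g(r):=\frac14\Delta r^2$ for $r\ge r_0$, so that $h=\Delta/4$ and $k=2h$. By (4), the response is $M_\beta v(\beta-\mu)$, where $v(\varphi):=\Lambda(r,\varphi)^{-1}(0,1)^T$.

This vector is parallel to $(h\sin\varphi,\ L_-+\Delta+2h\cos\varphi)^T$. Hence
$$v_2\ge\frac1{L_+},\qquad\frac{|v_1|}{v_2}\le\frac{|\sin\varphi|}{4+2\cos\varphi}\le\frac1{\sqrt{12}}.$$
The first column of $B$ has norm at most $2h$, and the second has norm $h$. So for every angle $\chi$,
$$\|B(\chi)v\|\ge h(v_2-2|v_1|)\ge\frac{\Delta}{4L_+}\Bigl(1-\frac1{\sqrt3}\Bigr)\ge\frac{\Delta}{10L_+}.$$
By (16), with $\chi=\varphi+\frac{\alpha+\pi}2$,
$$v(\varphi+\alpha)-v(\varphi)=-2\sin\tfrac\alpha2\;\Lambda(r,\varphi+\alpha)^{-1}B(\chi)v(\varphi),$$
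and the result follows. ∎

These examples are energy functions. We do not claim that a particular rotor geometry realizes them.

### B. The role of the energy function

The limits depend on the reciprocity relation $L_{dq}=L_{qd}$ [15], which the model of [2] enforces. Consider instead, in complex notation, the law $\phi=Li+\epsilon i^2$ with $L,\epsilon>0$. It has the mirror symmetry, but $L_{dq}=-L_{qd}$. Its response is
$$y(\mu,\overline i)=\frac1{L+2\epsilon\,\overline i\,\exp(-j\mu)},$$
where $\overline i$ still denotes the mean current. This determines $\mu$ whenever $0<|\overline i|<L/(2\epsilon)$. A non-reciprocal model can thus predict uniqueness on a whole punctured disc, which Theorem 2 excludes for every admissible motor.

### C. The test motor of [2]

The estimator of [2] uses $\mathcal S(\mu,\overline i)=M_\mu G(M_\mu^T\overline i)M_\mu^T$, where $G$ is the inverse inductance matrix of a quartic energy, truncated at first order in the saturation coefficients. For this expression, ambiguous currents can be written explicitly. The formulas of [2, section II-D] give
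$$G(x)-G(-x)=4\begin{pmatrix}3\alpha_{3,0}L_dx_1&\alpha_{1,2}L_qx_2\\ \alpha_{1,2}L_qx_2&\alpha_{1,2}L_dx_1\end{pmatrix}.$$
This matrix annihilates $(L_dx_1,-L_qx_2)^T$ whenever $3\alpha_{3,0}L_d^2x_1^2=\alpha_{1,2}L_q^2x_2^2$.

The test motor has $L_d=7.9$ mH, $L_q=8.2$ mH, $\alpha_{3,0}L_d^2I_n=0.0551$ and $\alpha_{1,2}L_dL_qI_n=0.0545$, where $I_n$ is the rated current. The condition then holds for $x$ at about $59.7^\circ$ from the direct axis, and the kernel lies at about $-60.6^\circ$.

Take therefore a mean current at about $120.3^\circ$ from the injection axis. Whatever its amplitude, the opposite positions $\mu\approx60.6^\circ$ and $\mu\approx-119.4^\circ$ give the same response. For this model, every amplitude is ambiguous.

## V. Conclusion

For mirror-symmetric energy functions with given inductance bounds, the first-order response to fixed-axis injection cannot determine the rotor angle at every non-zero current. It can do so on an annulus of ratio $\rho$, but the best possible margin is then of exact order $\rho^{-2}$ for large $\rho$. For a suitable energy function, steering the injection with the mean current avoids this loss. Without mirror symmetry we have only proved a bound of order $\rho^{-1}$, and the exact exponent in that case remains open.
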